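# Matching lower and upper generalization bounds for almost-everywhere stability profiles under bounded loss

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A learning algorithm is stable if replacing one training point has little effect on the loss of its output. Bousquet and Elisseeff [2] showed that a worst-case bound $\gamma$ on this effect controls the generalization gap with high probability. Their bound was improved by Feldman and Vondrák [6] and Bousquet et al. [3], and this case is now settled. For $n$ samples and a loss in $[0,L]$, Nguyen-Cung and Nguyen [10] proved that the gap is $O(\gamma\log(1/\eta)+L\sqrt{\log(1/\eta)/n})$ with probability $1-\eta$. Matching examples were given by Dewasurendra [5] and in [11].

The *almost-everywhere stability* of Kutin and Niyogi [7] allows the bound $\gamma$ to fail with probability $\delta$. Wu and Nichani [15] carried the method of [3] over to this setting. Their theorem uses one pair $(\gamma,\delta)$, but their examples supply more. Nearest neighbor interpolation has a pair for every grid size, and empirical risk minimization with random curvature has one for every curvature level. In such examples one knows a whole curve: the algorithm is $(b(s),s)$-stable for every $s$. We call $b$ a *stability profile*. Moment assumptions, such as those of Yuan and Li [16], are partial descriptions of a profile.

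We determine how far the theorem of [15] can be improved when the whole profile is available. For every $n$, every nonincreasing $b:(0,1]\to[0,L]$ and every $\eta$ below an absolute constant, the largest gap that can occur with probability $\eta$ is, up to absolute constants,

$$
\min\left\{L,\ \Big(\frac1\eta\int_0^\eta b(s)^q\,ds\Big)^{1/q}+\int_\eta^1\frac{b(s)}{s}\,ds+L\sqrt{\frac{\log(1/\eta)}{n}}\right\}. \tag{1}
$$

Here $q=1$ for both the strong and the weak stability of [15]. If the replaced index and the test point are also random, then $q=2$. The lower bounds are attained by deterministic symmetric algorithms. There are profiles for which (1) is polynomially smaller than any valid bound based on a single pair $(\gamma,\delta)$.

For $q=1$, the two integrals form Calderón's operator [4], which also governs the Hilbert transform [1]. To show that our examples are the worst ones, we express the main part of the gap through a second-order Riesz transform on a product space. We then prove weak-type estimates for this transform and its adjoint, with constants independent of $n$. This step adapts the obstacle problem method that Ouyang, Spector and Stockdale [13] used for the Euclidean Riesz transform.

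Section 2 contains the definitions and technical lemmas. Section 3 constructs the examples and proves the matching upper bound. Section 4 evaluates (1) in several cases, and Section 5 records what remains open.

## 2 Preliminaries

Let $S=(z_1,\dots,z_n)\sim D^n$, let $A_S$ be the learned hypothesis, and let the loss $\ell$ take values in $[0,L]$. The risk and the generalization gap are

$$
R(A_S)=\mathbb E_z\,\ell(A_S,z),\qquad G=R(A_S)-\frac1n\sum_{i=1}^n\ell(A_S,z_i).
$$

The algorithm may use an independent random seed. The seed is held fixed when a point is replaced and is included in all probabilities. We assume that all quantities are measurable, and write $c,C$ for positive absolute constants.

Let $S^{j\leftarrow z'}$ be $S$ with $z_j$ replaced by $z'$. The effect of this replacement at a test point $y$ is

$$
d_j(y)=\ell(A_S,y)-\ell(A_{S^{j\leftarrow z'}},y).
$$

**Definition 2.1 (Almost-everywhere stability).** *Let $z,z'\sim D$ and let $i,j$ be uniform on $[n]$, all independent of each other and of $S$. An algorithm is $(\gamma,\delta)$-stable*

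- *strongly, if $\mathbb P[\sup_{j,z',y}|d_j(y)|>\gamma]\le\delta$;*
- *weakly, if $\mathbb P[\sup_{j,y}|d_j(y)|>\gamma]\le\delta$;*
- *pointwise, if $\mathbb P[|d_j(y)|>\gamma]\le\delta$ for each of $y=z$, $y=z'$ and $y=z_i$.*

Each notion implies the next. The first two are Definitions 2.2 and 2.3 of [15]. The third is a distributional form of the hypothesis and pointwise hypothesis stability of [2]. The bound whose limits we study is the following.

**Theorem 2.2 (Wu and Nichani [15]).** *A strongly or weakly $(\gamma,\delta)$-stable algorithm satisfies, with probability at least $1-\sqrt\delta-\eta$,*

$$
|G|\le C\big(\gamma+\delta^{\frac1{16\log(1/\eta)}}L\big)\log n\log\frac1\eta+CL\sqrt{\frac{\log(1/\eta)}n}+2\gamma+2\sqrt\delta L .
$$

**Definition 2.3 (Stability profile).** *A profile is a nonincreasing function $b:(0,1]\to[0,L]$. An algorithm is $b$-stable, in one of the three senses, if it is $(b(s),s)$-stable in that sense for every $s$.*

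For $q\in\{1,2\}$, we name the terms of (1):

$$
H_q(\eta)=\Big(\frac1\eta\int_0^\eta b^q\Big)^{1/q},\qquad \Lambda(\eta)=\int_\eta^1\frac{b(s)}s\,ds,\qquad \sigma(\eta)=\sqrt{\frac{\log(1/\eta)}n}.
$$

Put $\Phi_q=\min\{L,H_q+\Lambda+L\sigma\}$. We omit the argument $\eta$ when it is clear. Note that $b(\eta)\le H_1\le H_2$.

Constant factors in $\eta$ do not matter. For $a\ge1$ and $\eta\le1/2$, we have $H_q(\eta/a)\le aH_q(\eta)$, $\Lambda(\eta/a)\le\Lambda(\eta)+aH_1(\eta)$ and $\sigma(\eta/a)\le2a\sigma(\eta)$. Hence

$$
\Phi_q(\eta/a)\le2a\,\Phi_q(\eta). \tag{2}
$$

The examples use a binomial variable $X\sim\mathrm{Bin}(n,1/2)$. Write $\pi_k=\mathbb P[X=k]$ and $Q_k=\mathbb P[X\ge k]$. The standard lower bound for Rademacher sums [9] states that, for all $n\ge1$ and $\eta\le1/2$,

$$
\mathbb P\big[X/n-1/2\ge c\min\{1,\sigma\}\big]\ge c\eta. \tag{3}
$$

**Lemma 2.4 (Binomial tails).**

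*(a) For $0\le k<n$, we have $Q_{k+1}\ge\frac{n-k}{n+1}Q_k$. If $k\ge3n/4$, then $Q_{k+1}\le Q_k/3$.*

*(b) If $n^{-1/2}\le u\le1/40$ and $1\le k\le n/2+un$, then $\pi_{k-1}+\pi_k\le160uQ_k$.*

*Proof.* We have $\pi_{l+1}/\pi_l=(n-l)/(l+1)$. Thus $Q_k=\pi_k+Q_{k+1}\le(\frac{k+1}{n-k}+1)Q_{k+1}$. Also, the ratio is at most $1/3$ for $l\ge3n/4$. This proves (a).

For $l\le n/2+2un$, the ratio is at least $(\frac12-2u)/(\frac12+3u)\ge1-10u$. Let $r=\lfloor1/(20u)\rfloor$, so that $1/(40u)\le r\le un$ and $(1-10u)^r\ge1/2$. Each of $\pi_k,\dots,\pi_{k+r-1}$ is then at least $\frac12\max\{\pi_{k-1},\pi_k\}$. Summing gives (b). □

The remaining lemmas serve the upper bound. The decreasing rearrangement of a random variable $Y$ is $Y^*(s)=\inf\{t\ge0:\mathbb P[|Y|>t]\le s\}$. We use the Hardy–Littlewood inequality $\mathbb E|Y_1Y_2|\le\int_0^1Y_1^*Y_2^*$ [1].

Call $\phi=\mathbf 1_E/\mathbb P[E]$ an *$\eta$-test* if $\mathbb P[E]\ge\eta$. Taking $E=\{Y>t\}$ and $E=\{Y<-t\}$ shows that

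$$
|\mathbb E[\phi Y]|\le t\text{ for all }\eta\text{-tests }\phi\quad\Longrightarrow\quad\mathbb P[|Y|>t]\le2\eta. \tag{4}
$$

Let $\mathbb E_i$ integrate out $z_i$, and define

$$
\Delta_i=1-\mathbb E_i,\qquad N=\sum_i\Delta_i,\qquad K=\frac1n\sum_i\mathbb E_i=1-\frac Nn,\qquad J=(1+N)^{-1}=\int_0^\infty e^{-t}e^{-tN}dt.
$$

The $\Delta_i$ are commuting orthogonal projections. The operators $K$ and $e^{-tN}=\prod_i(e^{-t}+(1-e^{-t})\mathbb E_i)$ are self-adjoint Markov operators.

Our first estimate needs no stability. Its proof follows the entropy dissipation argument of Otto and Villani [12].

**Lemma 2.5 (The smoothed sum).** *If $|f_i|\le L$ for all $i$, then $W=\frac1n\sum_iJ\Delta_if_i$ satisfies $\mathbb P[|W|>L\sigma/\sqrt2]\le2\eta$.*

*Proof.* Let $\phi$ be a probability density bounded above and away from zero, and put $\phi_t=e^{-tN}\phi$. Pinsker's inequality, applied in both directions, gives

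$$
-\frac d{dt}\mathbb E[\phi_t\log\phi_t]=\sum_i\mathbb E\big[(\phi_t-\mathbb E_i\phi_t)(\log\phi_t-\log\mathbb E_i\phi_t)\big]\ge\sum_i\|\Delta_i\phi_t\|_1^2 .
$$

Entropy is nonnegative, so the right side has integral at most $\mathbb E[\phi\log\phi]$. By Cauchy–Schwarz in $i$ and $t$,

$$
|\mathbb E[\phi W]|\le\frac Ln\int_0^\infty e^{-t}\sum_i\|\Delta_i\phi_t\|_1\,dt\le L\sqrt{\frac{\mathbb E[\phi\log\phi]}{2n}}.
$$

By continuity this holds for every bounded density. An $\eta$-test has entropy at most $\log(1/\eta)$, so (4) applies. □

For $i\ne j$, let $T_{ij}=n\Delta_i\Delta_jJ$, and let $T_{ii}=0$. For an array of functions $F=(F_{ij})$, put

$$
TF=\frac1{n^2}\sum_{i,j}T_{ij}F_{ij}.
$$

We have $\sum_{i\ne j}\Delta_i\Delta_j=N(N-1)$, and $N$ has spectrum in $\{0,\dots,n\}$. This gives the first inequality below, and the second follows by duality:

$$
\frac1{n^2}\sum_{i,j}\|T_{ij}\phi\|_2^2\le\|\phi\|_2^2,\qquad \|TF\|_2^2\le\frac1{n^2}\sum_{i,j}\|F_{ij}\|_2^2. \tag{5}
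$$

To go below the second moment, we decompose a function by an obstacle problem, as in [13]. The discrete problem is a version of the divisible sandpile of Levine and Peres [8]. Unlike derivatives, our differences enlarge supports. Part (c) controls the resulting error.

**Lemma 2.6 (Obstacle decomposition).** *Let $f\ge0$ be bounded and let $\lambda>0$. There are bounded functions $v,\nu\ge0$ with the following properties, where $U=\{v>0\}$.*

*(a) $\mathbb P[U]\le\mathbb Ef/\lambda$ and $\mathbb E\nu^2\le\lambda\mathbb Ef$.*

*(b) Every $g$ with $|g|\le f$ can be written as $g=\mu+(1+N)w$, with $|\mu|\le\nu$ and $|w|\le v$.*

*(c) There are $\rho_{ij}\ge0$ with $n^{-2}\sum_{i,j}\mathbb E\rho_{ij}\le8\mathbb Ef$ such that, whenever $|w|\le v$, we have $|n\Delta_i\Delta_jw|\le\rho_{ij}$ outside $U$.*

*Proof.* The map $v\mapsto(f+nKv-\lambda)_+/(n+1)$ is a contraction in the supremum norm. Let $v$ be its fixed point, and set $m=f+nKv$ and $\nu=\min\{m,\lambda\}$. Then $(n+1)v=m-\nu$. Since $1+N=n+1-nK$, this says

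$$
f=\nu+v+Nv.
$$

Taking expectations gives $\mathbb E\nu+\mathbb Ev=\mathbb Ef$, and hence $\|Nv\|_1\le2\mathbb Ef$. Since $\nu\le\lambda$, with equality on $U$, part (a) follows.

For (b), let $\theta=(n+1)v/m\in[0,1]$, with $\theta=0$ where $m=0$. If $|w|\le v$, then $|g+nKw|\le m$. The contraction $w\mapsto\theta(g+nKw)/(n+1)$ therefore preserves the set $\{|w|\le v\}$, and has a fixed point $w$ in it. Put $\mu=(1-\theta)(g+nKw)$. Then $|\mu|\le(1-\theta)m=\nu$ and $\mu+(n+1)w=g+nKw$, as required.

For (c), take $\rho_{ij}=n\mathbf 1_{U^c}(\mathbb E_iv+\mathbb E_jv+\mathbb E_i\mathbb E_jv)$. The pointwise bound holds because $w$ vanishes outside $U$. Since $v$ also vanishes there,

$$
\frac1{n^2}\sum_{i,j}\rho_{ij}=n\mathbf 1_{U^c}\big(2(K-1)v+(K^2-1)v\big)=-\mathbf 1_{U^c}(3+K)Nv.
$$

The expectation of this is at most $4\|Nv\|_1\le8\mathbb Ef$. □

**Lemma 2.7 (Weak-type estimates).** *Let $f\ge0$ be bounded and let $\lambda>0$.*

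*(a) If $|F_{ij}|\le f$ for all $i,j$, then $\mathbb P[|TF|>2\lambda]\le10\,\mathbb Ef/\lambda$.*

*(b) If $i,j$ are independent and uniform on $[n]$, then $\mathbb P[|T_{ij}f|>2\lambda]\le10\,\mathbb Ef/\lambda$.*

*Proof.* By Lemma 2.6, write $F_{ij}=\mu_{ij}+(1+N)w_{ij}$. Outside $U$,

$$
|TF|\le|T\mu|+n^{-2}\sum_{i,j}\rho_{ij}.
$$

By (5), $\|T\mu\|_2^2\le\mathbb E\nu^2\le\lambda\mathbb Ef$. The two terms therefore exceed $\lambda$ with probabilities at most $\mathbb Ef/\lambda$ and $8\mathbb Ef/\lambda$. Adding $\mathbb P[U]$ proves (a).

For (b), write $f=\mu+(1+N)w$. Outside $U$, we have $|T_{ij}f|\le|T_{ij}\mu|+\rho_{ij}$. The same three estimates apply, now with the first inequality in (5). □

## 3 Optimal generalization bounds

### 3.1 Constructing the worst algorithms

We give one example for each of $\Lambda$, $H_1$ and $H_2$. Throughout this subsection,

$$
L=1,\qquad\eta\le1/2,\qquad\sigma\le1/2560.
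$$

In particular, $n>10^6$, $2\sigma\ge n^{-1/2}$ and $\sigma n\ge1$. Hypotheses are functions $h$ with values in $[0,1]$, and $\ell(h,z)=1-h(z)$. Thus $G$ is the empirical mean of the output minus its population mean. All the algorithms are deterministic and symmetric.

The first example takes a maximum of ramps over many random features. This device is due to Dewasurendra [5] in the uniformly stable case. We let the slope of the ramp follow the profile.

**Proposition 3.1.** *There is a strongly $b$-stable algorithm with $\mathbb P[G\ge\frac1{12}\min\{1,\Lambda\}]\ge\eta/200$.*

*Proof.* Put $k_0=\lceil3n/4\rceil$, $V=\lfloor1/(2Q_{k_0})\rfloor$ and $t_k=VQ_k$. Then $1/4\le t_{k_0}\le1/2$. Let $z$ be uniform on $\{0,1\}^V$, and let $X_l=\sum_iz_i(l)$. The algorithm outputs

$$
h_S(z)=\max_{l\le V}\psi(X_l)z(l),\qquad\text{where }\ \psi(x)=\min\Big\{1,\sum_{k_0\le k<x}b(t_k)\Big\}.
$$

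Let $\bar X=\max_lX_l$. A replacement changes each $X_l$ by at most one. It therefore leaves $h_S$ unchanged if $\bar X<k_0$, and otherwise changes it by at most $b(t_{\bar X})$. A change greater than $b(s)$ thus requires $\bar X\ge k$, where $k\ge k_0$ is least with $t_k<s$. This has probability at most $t_k<s$, so the algorithm is strongly $b$-stable.

Let $k_1\ge k_0$ be least with $t_{k_1}\le\eta$. Lemma 2.4(a) gives $k_1\le k_0+\lceil\log(1/\eta)\rceil\le7n/8$, and then $t_{k+1}\ge t_k/10$ for $k\le k_1$. In particular, $t_{k_1+1}\ge\eta/100$.

The intervals $[t_{k_0},1]$ and $[t_k,t_{k-1}]$, for $k_0<k\le k_1$, cover $[\eta,1]$. Each has endpoint ratio at most $10$, so

$$
\Lambda\le(\log10)\sum_{k=k_0}^{k_1}b(t_k),\qquad\text{and hence}\qquad\psi(k_1+1)\ge\tfrac13\min\{1,\Lambda\}.
$$

With probability $t_{k_1+1}(1-Q_{k_0})^{V-1}\ge\eta/200$, one count $X_l$ exceeds $k_1$ and all the others are below $k_0$. On this event, $G=\psi(X_l)(X_l/n-1/2)\ge\psi(k_1+1)/4$. □

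The term $H_q$ involves instabilities that are rarer than $\eta$. To attain it, we make all their scales contribute on one event of probability about $\eta$.

**Lemma 3.2 (Layering).** *Let $m\ge1$ and $a_0=0$. For $1\le r\le m$, put $a_r=b(2^{-r}\eta)$ and $w_r=a_r-a_{r-1}$. Suppose that the algorithms $h^{(r)}$ are $(0,2^{-r-1}\eta)$-stable, all strongly or all pointwise. Then $h=\sum_rw_rh^{(r)}$ takes values in $[0,1]$ and is $b$-stable in the same sense. Moreover,*

$$
\Big(\sum_{r=1}^m2^{-r}w_r^q\Big)^{1/q}\ge\frac14\big(H_q-2^{-m/q}\big). \tag{6}
$$

*Proof.* The weights are nonnegative and sum to $a_m\le1$. The change in $h$ never exceeds $a_m$, which gives stability for $s\le2^{-m}\eta$.

For $0\le r<m$, the change exceeds $a_r$ only if a layer with index greater than $r$ changes. This has probability at most $2^{-r-1}\eta$. If $2^{-r-1}\eta<s\le2^{-r}\eta$, then $b(s)\ge a_r$, so $h$ is $(b(s),s)$-stable. The case $r=0$ also covers $s>\eta$.

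Let $\|\cdot\|$ denote the weighted norm in (6). Since $a_r=w_r+a_{r-1}$, we have $\|a\|\le\|w\|+2^{-1/q}\|a\|$, and so $\|w\|\ge\|a\|/4$. Splitting $(0,\eta]$ dyadically gives $H_q^q\le\|a\|^q+2^{-m}$. Together these prove (6). □

In the next example, each layer selects the first feature that looks sufficiently biased. Its gap and its probability of instability have the same order. An independent gate switches all the layers on together.

**Proposition 3.3.** *There is a strongly $b$-stable algorithm with $\mathbb P[G\ge(H_1-2560\sigma)/5120]\ge\eta/2$.*

*Proof.* Let $z=(z(0),z(1),\dots)$ consist of independent fair bits, and let $X_l=\sum_iz_i(l)$.

Let $k_*$ be least with $Q_{k_*}\le\eta$, and call the gate open if $X_0\ge k_*$. Hoeffding's inequality gives $k_*\le\lceil n/2+\sigma n\rceil\le n/2+2\sigma n$. By Lemma 2.4(b),

$$
\pi_{k_*-1}+\pi_{k_*}\le320\sigma Q_{k_*}.
$$

Hence the probability that some replacement can switch the gate is at most $320\sigma\eta$. Also $\eta<Q_{k_*-1}\le2Q_{k_*}$, so the gate is open with probability between $\eta/2$ and $\eta$.

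Let $m\ge1$ be largest with $2^{-m}\ge1280\sigma$. For $1\le r\le m$, put

$$
u_r=2^{-r}/640\ge2\sigma,\qquad k_r=\lfloor n/2+u_rn\rfloor .
$$

Let $l_r$ be the first $l\ge1$ with $X_l\ge k_r$, which exists almost surely. Set $h^{(r)}_S(z)=z(l_r)$ if the gate is open and $l_r$ exists, and $h^{(r)}_S=0$ otherwise.

Consider the first $l\ge1$ with $X_l\ge k_r-1$. If its count is at least $k_r+1$, then no replacement can change $l_r$. By Lemma 2.4(b), this condition fails with probability

$$
\frac{\pi_{k_r-1}+\pi_{k_r}}{Q_{k_r-1}}\le160u_r=2^{-r-2},
$$

independently of the gate. The probability that some replacement changes $h^{(r)}$ is therefore at most $320\sigma\eta+2^{-r-2}\eta\le2^{-r-1}\eta$. By Lemma 3.2, $\sum_rw_rh^{(r)}$ is strongly $b$-stable.

When the gate is open, layer $r$ almost surely has gap at least $k_r/n-1/2\ge u_r/2$. Thus $G\ge\frac1{1280}\sum_r2^{-r}w_r$. Now apply (6), using $2^{-m}<2560\sigma$. □

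Pointwise stability permits a larger gap. A replacement may now change the hypothesis every time, provided that it does so on a small set of test points.

**Proposition 3.4.** *There is a pointwise $b$-stable algorithm with $\mathbb P[|G|\ge(H_2-4\sigma)/46]\ge3\eta/16$.*

*Proof.* Let $m\ge1$ be largest with $2^{-m}\ge8\sigma^2$. A data point has three independent parts: a uniform location $t\in[0,1)$, a uniform vector $x\in\{\pm1\}^m$, and a flag that is set with probability $\alpha=1-\eta^{1/n}\le\sigma^2$.

Call the gate open if no training point is flagged. This has probability $\eta$, and a random replacement switches the gate with probability $2\alpha\eta$.

For layer $r$, divide $[0,1)$ into $2^{r+3}$ equal cells. For a point $z$ with location $t$ and vector $x$, define

$$
\chi_S^{(r)}(z)=x(r)\prod_{\substack{k:\ t_k\ne t\\ t_k\text{ in the cell of }t}}x_k(r),\qquad h^{(r)}_S=\frac12\big(1+\mathbf 1_{\text{gate open}}\,\chi^{(r)}_S\big).
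$$

Fix $i,j$ and $y\in\{z,z',z_i\}$. Replacing $z_j$ by $z'$ changes $\chi^{(r)}_S(y)$ only if one of these two points is distinct from $y$ and lies in its cell. This has probability at most $2^{-r-2}$, independently of the flags. So $h_S^{(r)}(y)$ changes with probability at most $2\alpha\eta+2^{-r-2}\eta\le2^{-r-1}\eta$. By Lemma 3.2, $\sum_rw_rh^{(r)}$ is pointwise $b$-stable.

The population mean of $\chi^{(r)}_S$ is zero. Almost surely, its value at a training point in a cell $I$ is $\varepsilon_{r,I}=\prod_{k:t_k\in I}x_k(r)$. Let $n_{r,I}$ be the number of training points in $I$. When the gate is open,

$$
G=\frac1{2n}\sum_r w_r\sum_In_{r,I}\,\varepsilon_{r,I}.
$$

Given the locations and flags, the signs $\varepsilon_{r,I}$ of nonempty cells are independent and uniform. Since $\sum_I(n_{r,I}/n)^2\ge2^{-r-3}$, the conditional variance of $G$ is at least $\frac1{32}\sum_r2^{-r}w_r^2$.

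The fourth moment of a Rademacher sum is at most three times its squared variance. By Paley–Zygmund, $|G|$ is therefore at least half its conditional standard deviation with conditional probability at least $3/16$. Now apply (6), using $2^{-m/2}<4\sigma$. □

### 3.2 Proving that no algorithm is worse

We return to an arbitrary learning problem and an arbitrary $L$.

**Theorem 3.5.** *Let $A$ be weakly $b$-stable and $q=1$, or pointwise $b$-stable and $q=2$. For every $\eta\in(0,1)$, with probability at least $1-6\eta$,*

$$
|G|\le48H_q+40\Lambda+\sqrt2\,L\sigma .
$$

*Proof.* Let $f_i=R(A_S)-\ell(A_S,z_i)$, so that $G=\frac1n\sum_if_i$ and $|f_i|\le L$. Write $\mathbb E'$ for expectation over $z,z'$, and define

$$
B=\frac1n\sum_j\mathbb E'[d_j(z')-d_j(z)],\qquad F_{ij}=\mathbb E'[d_j(z)-d_j(z_i)].
$$

Expanding $d_j$ shows that $B=\frac1n\sum_j\mathbb E_jf_j$, and that $F_{ij}=\Delta_jf_i$ for $i\ne j$. Since the $\Delta_i$ are commuting projections,

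$$
\Delta_if_i=J(1+N)\Delta_if_i=2J\Delta_if_i+\sum_{j\ne i}\Delta_i\Delta_jJF_{ij}.
$$

With $W$ as in Lemma 2.5, we obtain the identity

$$
G=2W+B+TF. \tag{7}
$$

By that lemma, $|2W|\le\sqrt2L\sigma$ except with probability $2\eta$.

Let $\tau=b(\eta)$. Write $d_j=d_j^{\le}+d_j^{>}$, where $d_j^{\le}$ is $d_j$ clipped to $[-\tau,\tau]$. Split $B$ and $F$ accordingly.

*Small changes.* Clearly $|B^{\le}|\le2\tau$. Let $\phi$ be an $\eta$-test, and regard $Y=T_{ij}\phi$ as a random variable, with $i,j$ independent and uniform. We have $\mathbb E\phi=1$ and $\|\phi\|_2\le\eta^{-1/2}$. Lemma 2.7(b) and (5) therefore give

$$
Y^*(s)\le\min\{20/s,\ (\eta s)^{-1/2}\}.
$$

Under either hypothesis $A$ is pointwise $b$-stable. So both $d_j^{\le}(z)$ and $d_j^{\le}(z_i)$ have rearrangement at most $\min\{b(s),\tau\}$. By self-adjointness of $T_{ij}$ and the Hardy–Littlewood inequality,

$$
|\mathbb E[\phi\,TF^{\le}]|=\big|\mathbb E\big[Y\,(d_j^{\le}(z)-d_j^{\le}(z_i))\big]\big|\le2\int_0^\eta\frac{\tau\,ds}{\sqrt{\eta s}}+2\int_\eta^1\frac{20\,b(s)}s\,ds=4\tau+40\Lambda .
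$$

By (4) and $\tau\le H_q$, we get $|B^{\le}+TF^{\le}|\le6H_q+40\Lambda$ except with probability $2\eta$.

*Large changes, $q=2$.* For each of the three test points $y$, the rearrangement of $d_j^{>}(y)$ is at most $(b(s)-\tau)_+$. This vanishes for $s\ge\eta$, so $\|d_j^{>}(y)\|_2\le\sqrt\eta H_2$. Jensen's inequality and (5) give $\|B^{>}+TF^{>}\|_2\le4\sqrt\eta H_2$. Hence $|B^{>}+TF^{>}|\le4H_2$ except with probability $\eta$.

*Large changes, $q=1$.* Put $\beta=\sup_{j,y}|d_j(y)|$ and $f=2\mathbb E'(\beta-\tau)_+$. Then $|B^{>}|\le f$, and $|F^{>}_{ij}|\le f$ for all $i,j$. Weak stability gives $\mathbb Ef\le2\eta H_1$. If $H_1=0$, both terms vanish. Otherwise, Markov's inequality and Lemma 2.7(a) with $\lambda=20H_1$ give

$$
\mathbb P[|B^{>}|>2H_1]\le\eta,\qquad\mathbb P[|TF^{>}|>40H_1]\le\eta.
$$

Adding these estimates in (7) proves the theorem. □

**Remark 3.6.** The suprema in the definition of weak stability enter only in the last step. They provide one function $f$ that dominates the whole array $F^{>}$, so one exceptional set $U$ serves all its entries. Proposition 3.4 shows that the conclusion for $q=1$ fails if both suprema are dropped.

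We can now combine the two halves.

**Theorem 3.7 (The worst-case gap of a profile).** *There are absolute constants $c,C,\eta_0>0$ with the following property. Let $n\ge1$, $L>0$, and let $b$ be any profile. Fix one of the three notions of stability. Put $q=1$ for strong or weak stability, and $q=2$ for pointwise stability.*

*(1) For every $0<\eta\le\eta_0$, there are a learning problem with loss in $[0,L]$ and a deterministic symmetric $b$-stable algorithm such that*

$$
\mathbb P[|G|\ge c\,\Phi_q(\eta)]\ge\eta.
$$

*(2) For every $0<\eta\le1/2$, every $b$-stable algorithm with loss in $[0,L]$ satisfies*

$$
\mathbb P[|G|>C\,\Phi_q(\eta)]\le\eta.
$$

*Proof.* Part (2) follows from Theorem 3.5 at level $\eta/6$, inequality (2), and $|G|\le L$.

For part (1), rescale so that $L=1$, and first let $\eta\le1/2$. A constant algorithm is $b$-stable. If its loss is a fair bit, then (3) gives a gap of at least $c\min\{1,\sigma\}$ with probability at least $c\eta$. When $\sigma>1/2560$, this gap is already at least a constant multiple of $\Phi_q$.

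When $\sigma\le1/2560$, we may also use Proposition 3.1, together with Proposition 3.3 if $q=1$ or Proposition 3.4 if $q=2$. Since

$$
\max\{\sigma,\ \min\{1,\Lambda\},\ H_q-2560\sigma\}\ge c\,\Phi_q,
$$

one of these algorithms has $|G|\ge c\,\Phi_q(\eta)$ with probability at least $c_1\eta$, for an absolute constant $c_1\le1$. Finally, for $\eta\le\eta_0=c_1/2$, apply this at level $\eta/c_1$ and use inequality (2). □

## 4 Applications

A constant profile recovers the known order of the gap for uniformly stable algorithms [5, 10, 11]. We now consider profiles that are not constant.

### 4.1 Step profiles and power laws

Wu and Nichani describe bounded differences by a triple $(M,\gamma,\delta)$: changes are always at most $M$, and exceed $\gamma$ with probability at most $\delta$. For $\gamma\le M\le L$, this corresponds to the profile $b=\max\{\gamma,M\mathbf 1_{(0,\delta)}\}$. By Theorem 3.7, the worst gap at level $\eta\le\eta_0$ has order

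$$
\min\Big\{L,\ \gamma\log\frac1\eta+M\log\Big(1+\Big(\frac\delta\eta\Big)^{1/q}\Big)+L\sqrt{\frac{\log(1/\eta)}n}\Big\}. \tag{8}
$$

The setting of Theorem 2.2 is the case $M=L$ and $q=1$.

Even the optimal bound for one pair can be far from the truth for a profile. Take $L=1$, fix $\eta\le\eta_0$, and let $b(s)=\min\{1,n^{-1/2}s^{-3/4}\}$. Then $\int b\asymp n^{-1/2}$, $\int b^2\asymp n^{-2/3}$ and $\inf_s(b(s)+s)\asymp n^{-2/7}$. Theorem 3.7 and (8) give the following orders.

| What is known about the algorithm | Worst-case gap |
|---|---|
| The whole profile, strongly or weakly | $n^{-1/2}$ |
| The whole profile, pointwise | $n^{-1/3}$ |
| The best single pair $(b(s),s)$, strongly or weakly | $n^{-2/7}$ |

### 4.2 Moments of the stability coefficient

Write $\|b\|_p$ for the norm of $b$ in $L^p(0,1)$.

**Corollary 4.1.** *Under the assumptions of Theorem 3.5, for every $p>q$,*

$$
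\|G\|_p\le C\Big(p+\Big(\frac p{p-q}\Big)^{1/q}\Big)\|b\|_p+CL\sqrt{\frac pn}.
$$

*Moreover, let $\beta=\sup_{j,y}|d_j(y)|$ and $\eta\le1/2$. Every algorithm with loss in $[0,L]$ satisfies, with probability at least $1-\eta$,*

$$
|G|\le C\,\frac{\mathbb E\beta}\eta+CL\sqrt{\frac{\log(1/\eta)}n}. \tag{9}
$$

*Proof.* Theorem 3.5 bounds $G^*(6\eta)$ for $\eta<1/6$. Take $L^p$ norms in $\eta$ and apply Hardy's inequalities [1], which give

$$
\|H_q\|_p\le\Big(\frac p{p-q}\Big)^{1/q}\|b\|_p,\qquad\|\Lambda\|_p\le p\|b\|_p.
$$

Since $\|\sigma\|_p\le C\sqrt{p/n}$, the first claim follows. For (9), use the profile $b=\beta^*$, for which $H_1+\Lambda\le\mathbb E\beta/\eta$. □

Yuan and Li [16] bound $\|G\|_p$, for $p\ge2$, with a stability term of order $p\gamma_p\log n$. Here $\gamma_p$ bounds the $L^p$ norm of the change in loss, and the loss may be unbounded. If $\gamma_p$ bounds $\|d_j(y)\|_p$ at our three test points, then the maximum of their rearrangements is a pointwise profile with $\|b\|_p\le3\gamma_p$. For bounded losses and $p\ge3$, Corollary 4.1 thus removes the factor $\log n$.

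First-moment assumptions give a square-root dependence on stability in [2]. Inequality (9) gives linear dependence when the suprema are inside the expectation. Under pointwise stability the square root is necessary, by (8) with $\gamma=0$, $M=L$ and $q=2$.

### 4.3 ERM with random curvature

Section 4.2 of [15] proposes letting the sample supply the curvature of the empirical risk. Suppose that $\ell\in[0,L]$ is $\rho$-Lipschitz in $h$, and that $A_S$ minimizes the empirical risk $\widehat R_S$ for every $S$. Suppose also that

$$
\widehat R_S(h)\ge\widehat R_S(A_S)+\tfrac12\lambda(S)\|h-A_S\|^2\quad\text{for all }h.
$$

We use the argument of Shalev-Shwartz et al. [14]. Since $h'=A_{S^{j\leftarrow z'}}$ is optimal for its own sample,

$$
\tfrac12\lambda(S)\|h'-A_S\|^2\le\widehat R_S(h')-\widehat R_S(A_S)\le\frac{2\rho}n\|h'-A_S\|.
$$

Hence $\beta\le4\rho^2/(n\lambda(S))$. By (9), with probability at least $1-\eta$,

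$$
|G|\le\frac{C\rho^2}{n\eta}\,\mathbb E\Big[\frac1{\lambda(S)}\Big]+CL\sqrt{\frac{\log(1/\eta)}n}.
$$

At fixed confidence, $\rho$ and $L$, the condition $\mathbb E[1/\lambda(S)]=O(\sqrt n)$ already gives a gap of $O(n^{-1/2})$.

## 5 Discussion

For bounded losses, Theorem 3.7 determines up to constants what a stability profile can imply about each small tail of the generalization gap. Instabilities more likely than $\eta$ contribute once per dyadic scale of probability. Rarer instabilities contribute through their mean under strong or weak stability, and through their root mean square under pointwise stability. In particular, the strong and weak notions of [15] have the same worst case, up to constants, for every profile.

Two questions remain. First, the weak hypothesis stability of Kutin and Niyogi [7] takes a supremum over test points but fixes the replaced index outside the probability. It lies between our weak and pointwise notions, so its worst case lies between $c\Phi_1$ and $C\Phi_2$. We have not determined it when these have different orders.

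Second, our examples depend on $\eta$, so their lower bounds cannot be integrated over $\eta$. We do not know whether the tail bound (9) can be strengthened to $\mathbb E|G|\le C(\mathbb E\beta+L/\sqrt n)$.

## References

[1] Colin Bennett and Robert Sharpley. *Interpolation of Operators*. Academic Press, 1988.

[2] Olivier Bousquet and André Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

[3] Olivier Bousquet, Yegor Klochkov, and Nikita Zhivotovskiy. Sharper bounds for uniformly stable algorithms. In *Conference on Learning Theory*, 2020.

[4] Alberto P. Calderón. Spaces between $L^1$ and $L^\infty$ and the theorem of Marcinkiewicz. *Studia Mathematica*, 26:273–299, 1966.

[5] Pahan Dewasurendra. The sharp tail of uniform stability. arXiv:2608.24098, 2026.

[6] Vitaly Feldman and Jan Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In *Conference on Learning Theory*, 2019.

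[7] Samuel Kutin and Partha Niyogi. Almost-everywhere algorithmic stability and generalization error. In *Proceedings of UAI*, 2002.

[8] Lionel Levine and Yuval Peres. Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile. *Potential Analysis*, 30:1–27, 2009.

[9] Stephen J. Montgomery-Smith. The distribution of Rademacher sums. *Proceedings of the American Mathematical Society*, 109:517–522, 1990.

[10] Thanh Nguyen-Cung and Binh T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.

[11] Thanh Nguyen-Cung and Binh T. Nguyen. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677, 2026.

[12] Felix Otto and Cédric Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis*, 173:361–400, 2000.

[13] Y. Ouyang, D. Spector, and C. B. Stockdale. A dimension-free weak-type (1,1) bound for the vector Riesz transform. Preprint, 2026.

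[14] Shai Shalev-Shwartz, Ohad Shamir, Nathan Srebro, and Karthik Sridharan. Learnability, stability and uniform convergence. *Journal of Machine Learning Research*, 11:2635–2670, 2010.

[15] David Wu and Eshaan Nichani. Sharpening high probability generalization bounds for almost everywhere stable learning algorithms. Manuscript, 2021.

[16] Xiao-Tong Yuan and Ping Li. Exponential generalization bounds with near-optimal rates for $L_q$-stable algorithms. In *International Conference on Learning Representations*, 2023.
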